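# One Regression Dominates Every Design of Auxiliary Value Functions in Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-targeted regression reduces each logged transition of a linear mixture Markov decision process (MDP) to one number, the value of an auxiliary function at the next state. Offline–online guarantees depend on the design of these functions, and different designs cover different directions. We show that one regression is as good as all designs at once. It reads the data once, stores $O(d^2)$ numbers, and has confidence radius $\tilde O(\sqrt d)$, with no lower bound on transition probabilities. On every sample path, twice its design matrix dominates that of every design, even one chosen in hindsight. It also competes with regressions weighted by the true variances. Committing to a design is costly: a learner that uses $b$-bit auxiliary functions can need $\tilde\Omega(d/b)$ times more offline data for the same regret. Our radius and the resulting regret bound are optimal up to logarithmic factors.

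## 1. Introduction

Logged data are often processed before anyone knows what they will be used for. A retailer that summarizes the sales history of one product does not yet know the costs, or the best policy, for the product it will launch next. A useful summary should be small, easy to update, and accurate for whichever value function turns out to matter.

In linear mixture MDPs, the standard summary comes from value-targeted regression (Jia et al. 2020, Ayoub et al. 2020). For each transition, the learner picks a function $V$, records its value at the next state, and runs least squares. In online reinforcement learning (RL), $V$ is the current value estimate. Offline data offer no such canonical choice. Zhang and Sinclair (2026), henceforth ZS, treat these *auxiliary value functions* as design variables and bound the regret through the smallest eigenvalue of the resulting matrix. They show that the greedy design objective is neither convex nor concave, and they propose two tractable designs.

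Two obstacles limit any design. Each transition contributes a matrix of rank one, so covering one direction neglects others. The function must also be fixed before the next state is read, so it cannot be tuned in hindsight. Regressing on all next states does not immediately help: equal weights can lose a factor of the number of states, while the efficient weights $1/P(s'\mid s,a)$ are unknown and unbounded. This leads to two questions.

> *Is there one regression whose confidence ellipsoid is as tight as that of every design, in every direction at once? How much offline data is wasted by committing to a design, even the best one?*

### 1.1. Our Contributions

**A Regression That Dominates Every Design.** We introduce *smoothed Fisher regression* (SFR). It weights next states by their inverse predicted probabilities, after smoothing the prediction through a convex program. Unusually for a design rule, this program *minimizes* a determinant. Theorem 1 shows that the resulting matrix dominates every design in the Loewner order, up to a factor of two. It also dominates every variance-weighted design, after an inflation of the variances that totals $\tilde O(d)$ over the whole dataset.

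**One Ellipsoid in Place of Several Confidence Sets.** The same ellipsoid has the Hellinger guarantee of likelihood confidence sets, which must retain the data. It also gives per-state intervals whose cumulative width does not depend on the number of states (Corollary 1).

**Offline–Online Regret without a Design.** Optimistic planning with SFR has regret

$$\tilde O\Big(\min\Big\{dH\sqrt K,\ H^2K\Big(\sqrt d\,\Delta+\frac{d}{\sqrt{\tau_\star M}}\Big)\Big\}\Big)$$

over $K$ episodes of length $H$, given $M$ offline trajectories and shift $\Delta$ (Theorem 2). The coverage $\tau_\star$ is at least that of every design and can be larger by a factor of order $d$.

**Lower Bounds.** Theorem 3 shows that this bound is tight and that $b$-bit auxiliary functions can waste a factor $\tilde\Omega(d/b)$ of the offline data, however they are chosen and processed. Proposition 1 shows that domination forces a radius of order $\sqrt{d\log(1/\delta)}$, where a single design needs only $\sqrt{d\log n+\log(1/\delta)}$.

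**Paper Organization.** Section 2 gives the model and Section 3 the algorithms. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. Proofs are in the appendices.

### 1.2. Related Literature

**Estimation in Linear Mixture MDPs.** Variance weighting gives minimax online regret (Zhou et al. 2021, Zhou and Gu 2022) and variance-dependent regret (Zhao et al. 2023). These methods run several regressions, each tied to particular value functions. Li et al. (2024) regress on all next states with equal weights. Regret bounds built on their per-state intervals still carry powers of the number of states (Li and Tsuchiya 2026).

Likelihood methods (Uehara and Sun 2022, Wang et al. 2024) are statistically the closest to ours, since a Hellinger bound controls all value functions together. Their confidence sets are not ellipsoids and depend on the entire dataset. To our knowledge, no single quadratic form was known to achieve this control.

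**Offline–Online Learning.** Safeguarding a biased estimate with an online one follows Cheung and Lyu (2024) and ZS. Wu et al. (2026) obtain an additive shift term in tabular MDPs, and Chandak et al. (2026) study spectral coverage in linear bandits. Auxiliary value functions play no role in the last two works.

**Techniques.** Our weight program is a regularized form of the change of density of Lewis (1978); see also Cohen and Peng (2015). Its optimality condition is a vector analogue of the uncertainty-aware weights of Zhou and Gu (2022). Jézéquel et al. (2022) use a log-determinant to control the same unbounded scores in portfolio selection, with memory linear in the sample size. Without smoothing, our update is the recursion of Titterington (1984). The stopping argument follows Dani et al. (2008), and Faury et al. (2022) give recursive ellipsoids for logistic models. The lower bound combines a variant of the hard MDP of Zhou et al. (2021) with ideas from communication-constrained estimation (Han et al. 2018, Barnes et al. 2020).

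## 2. Preliminary

**Technical Notation.** We write $\|x\|_A^2=x^\top Ax$. For a measure $\nu$ on a finite set, $\nu(f)=\sum_s\nu(s)f(s)$ and $|\nu|$ is its mass. The squared Hellinger distance is $\mathsf H^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$. The notation $\tilde O$ hides polylogarithmic factors in $d,H,K,M,B$ and $1/\delta$.

**Offline–Online MDP.** We use the model of ZS, with finite state and action spaces $\mathcal S$ and $\mathcal A$. The known matrix $\Phi(s,a)\in\mathbb R^{d\times|\mathcal S|}$ has columns $\phi(s'\mid s,a)$, and each row has $\ell_1$ norm at most one. For a known $B\ge1$, let

$$\Theta=\{\theta:\ \|\theta\|_2\le B,\ \Phi(s,a)^\top\theta\text{ is a probability vector for all }(s,a)\}.$$

This set is compact and convex. Let $\mathcal U=\operatorname{span}(\Theta-\Theta)$, assumed nonzero. For $u\in\mathcal U$, the entries of $\Phi(s,a)^\top u$ sum to zero.

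The offline and online environments have parameters $\theta^{\rm off,*},\theta^*\in\Theta$, with $\|\theta^*-\theta^{\rm off,*}\|_2\le\Delta$ for a known $\Delta$. Their initial states may differ. Rewards are known and lie in $[0,1]$. The learner receives $M$ offline trajectories of $H$ transitions each, from arbitrary adaptive behavior policies. It then runs deterministic policies $\pi_1,\dots,\pi_K$ online and incurs

$$\mathsf{Regret}(K)=\sum_{k=1}^K\mathbb E\big[V_1^*(s_1)-V_1^{\pi_k}(s_1)\big].$$

**Streams and Designs.** Each phase produces a *stream* $(\Phi_t,z_t)$ with some parameter $\theta^\circ\in\Theta$. The matrix $\Phi_t=\Phi(s_t,a_t)$ is $\mathcal F_{t-1}$-measurable. The next state $z_t$ is $\mathcal F_t$-measurable and has conditional law $p_t=\Phi_t^\top\theta^\circ$. We denote the columns of $\Phi_t$ by $\phi_t(s)$. Sums and measures at step $t$ are restricted to states with $\phi_t(s)\ne0$.

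A *design* is a sequence $V=(V_t)$ in $[-1,1]^{\mathcal S}$, which may depend on all the data. Its matrix is

$$\Sigma_t(V)=\sum_{i\le t}(\Phi_iV_i)(\Phi_iV_i)^\top .$$

**Definition 1.** For the offline stream, let

$$\sigma=\min_{u\in\mathcal U,\ \|u\|_2=1}\ \sum_{t=1}^{MH}\|\Phi_t^\top u\|_1^2 .$$

The *design-free coverage* $\tau_\star$ is the largest $x$ with $\mathbb P(\sigma\ge xM)\ge1-\frac1{2KM}$. The coverage $\tau(V)$ of a design is defined likewise, with $\lambda_{\min}(\Sigma_{MH}(V))$ in place of $\sigma$.

Apart from a ridge term, $\tau(V)$ is the coverage of ZS. Since $\|\Phi_t^\top u\|_1=\max_{V_t}\langle u,\Phi_tV_t\rangle$, the quantity $\tau_\star$ lets each direction use its own best design. Hence $\tau(V)\le\tau_\star\le dH$.

## 3. Algorithm Design

For a positive measure $\nu$, define $J_t(\nu)=\sum_s\phi_t(s)\phi_t(s)^\top/\nu(s)$.

**Algorithm 1 (SFR).** Start from $G_0=B^{-2}I$ and any $\theta_0\in\Theta$. At step $t$:

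1. Predict $q_t=\Phi_t^\top\theta_{t-1}$.
2. Choose a smoothing measure, breaking ties by a fixed rule:
$$\mu_t\in\operatorname*{argmin}_{\mu\ge0,\ |\mu|\le1}\ \log\det\big(G_{t-1}+J_t(q_t+\mu)\big)+\tfrac14|\mu|. \tag{1}$$
3. Set $\nu_t=q_t+\mu_t$, $J_t=J_t(\nu_t)$ and $G_t=G_{t-1}+J_t$.
4. Read $z_t$ and set
$$\theta_t=\operatorname*{argmin}_{\theta\in\Theta}\ \|\theta-\theta_{t-1}\|_{G_{t-1}}^2+\sum_s\frac{(\langle\theta,\phi_t(s)\rangle-\mathbf 1\{z_t=s\})^2}{\nu_t(s)}. \tag{2}$$

The confidence set is $\mathcal C_t=\{\theta\in\Theta:\|\theta-\theta_t\|_{G_t}\le\beta\}$, with $\beta$ given in Theorem 1. Both programs are convex (Lemma 4), and only $(\theta_t,G_t)$ is kept between steps.

**Choice of the Weights.** By Cauchy–Schwarz, every $u\in\mathbb R^d$ and $f\in\mathbb R^{\mathcal S}$ satisfy

$$\langle u,\Phi_tf\rangle^2\le\|u\|^2_{J_t(\nu)}\,\nu(f^2). \tag{3}$$

Thus *any* $\nu$ of mass at most two dominates all designs. The difficulty is to keep the ellipsoid valid, because a small $\nu(s)$ amplifies the noise. Program (1) spends all the freedom in $\nu$ on controlling that noise. When its mass constraint is slack, it gives

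$$\nu_t(s)=\max\{q_t(s),\ 2\|\phi_t(s)\|_{G_t^{-1}}\}.$$

**Algorithm 2 (Optimistic Planning).** Run SFR on the offline stream, with final confidence set $\mathcal C^{\rm off}$. Let $\mathcal B$ consist of the points of $\Theta$ within Euclidean distance $\Delta$ of $\mathcal C^{\rm off}$. Run a fresh copy of SFR on the online stream. In episode $k$, set $\widehat V_{k,H+1}=0$, compute

$$\widehat Q_{k,h}(s,a)=r(s,a)+\max_{\theta\in\mathcal B\cap\mathcal C_{(k-1)H}}\langle\theta,\Phi(s,a)\widehat V_{k,h+1}\rangle,\qquad \widehat V_{k,h}(s)=\max_a\widehat Q_{k,h}(s,a),$$

and act greedily. If the intersection is empty, use $\Theta$ instead.

## 4. Domination of All Designs and Regret Upper Bound

### 4.1. The Dominating Ellipsoid

**Theorem 1.** *Run SFR on a stream of length at most $n$. For $\delta\le1/e$, set*

$$\iota=\log(1/\delta),\qquad\gamma=2d\log(1+ndB),\qquad\beta=4\sqrt{\gamma\iota}+41\iota .$$

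*There are $\mathcal F_{t-1}$-measurable numbers $\epsilon_t\ge0$, with $\mathbb E\sum_t\epsilon_t\le16+13\gamma$, such that the following hold.*

*(i) (Validity.) With probability at least $1-\delta$, we have $\theta^\circ\in\mathcal C_t$ for all $t$ and $\sum_t\epsilon_t\le9\beta^2$.*

*(ii) (Domination.) On every sample path, $G_t\succeq\frac12\Sigma_t(V)$ for all $t$ and all designs $V$.*

*(iii) (Variance-weighted domination.) On every sample path, for all $t$, $u\in\mathcal U$ and $f\in[0,1]^{\mathcal S}$,*

$$\langle u,\Phi_tf\rangle^2\le\|u\|_{J_t}^2\,\big(2\operatorname{Var}_{p_t}(f)+\epsilon_t\big).$$

*(iv) (Potential.) On every sample path, the numbers $c_t=\operatorname{tr}(G_t^{-1}J_t)$ satisfy $\sum_tc_t\le\gamma$.*

Part (iii) compares SFR with a regression that chooses its functions in hindsight and knows their true variances. SFR estimates no variances, and one sequence $\epsilon_t$ serves all functions.

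### 4.2. Comparison with Other Confidence Sets

**Corollary 1.** *On the event of Theorem 1(i), every $t$ and $\theta\in\mathcal C_t$ satisfy*

$$\sup_V\|\theta-\theta^\circ\|^2_{\Sigma_t(V)}\le8\beta^2,\qquad\sum_{i\le t}\mathsf H^2(\Phi_i^\top\theta,p_i)\le52\beta^2 .$$

*On every sample path, the per-state half-widths $\beta\|\phi_t(s)\|_{G_{t-1}^{-1}}$ satisfy*

$$\sum_t\min\Big\{1,\Big(\sum_s\beta\|\phi_t(s)\|_{G_{t-1}^{-1}}\Big)^2\Big\}\le4\beta^2\gamma .$$

Up to logarithms, the first bound is the guarantee of value-targeted regression for all designs together, and the second is the guarantee of maximum likelihood.

The third bound is $\tilde O(d^2)$ and allows a different worst-case parameter for each next state. It therefore says more than a total variation bound. Since $\nu_t(s)\le2$, the matrix $2J_t$ also dominates the increment $\sum_s\phi_t(s)\phi_t(s)^\top$ used by Li et al. (2024).

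### 4.3. Regret Upper Bound

Let $\mathsf V_K\le H^2K$ be the expected sum, over episodes, of the variance of the return of $\pi_k$.

**Theorem 2.** *With $n=H\max\{K,M\}$ and $\delta=1/(3KM)$, Algorithm 2 satisfies*

$$\mathsf{Regret}(K)=\tilde O\Big(\min\Big\{HK,\ \ d\sqrt{\mathsf V_K}+d^2H,\ \ H^2K\Big(\sqrt d\,\Delta+\frac d{\sqrt{\tau_\star M}}\Big)\Big\}\Big).$$

*The minimum of the first two terms is at most $2dH\sqrt K$.*

The table compares this with Theorem 1 of ZS for a design of coverage $\tau$. It takes $\tau M\ge H^3K$, the regime in which their bound can benefit from offline data.

| | Online term | Offline sampling term | Shift term |
|---|---|---|---|
| ZS | $BH^2d\sqrt K$ | $BH^{7/2}dK/\sqrt{\tau M}$ | $H^{11/2}d^{3/2}\Delta K/\tau$ |
| Theorem 2 | $Hd\sqrt K$ | $H^2dK/\sqrt{\tau_\star M}$ | $H^2\sqrt d\,\Delta K$ |

The tolerable shift no longer shrinks with the coverage. The online term has the form known from Zhou and Gu (2022) and Zhao et al. (2023). Here it comes from one regression that never sees a reward or a value function.

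## 5. Lower Bounds

### 5.1. The Cost of Committing to a Design

**Definition 2.** A *$b$-bit learner* reads the offline stream as follows. At step $t$ it sees $\Phi_t$, chooses a function $V_t$ with at most $2^b$ distinct values, and sees $V_t(z_t)$. The choice may depend on everything it has seen and on private randomness. Its computation and online observations are unrestricted.

The algorithm of ZS is a $b$-bit learner whenever its auxiliary functions are chosen in this way. Some limit on precision is necessary for a separation, because an injective function reveals the next state.

**Theorem 3.** *Let $d\ge2$, $H\ge3$, $B=2$ and $\tau\in(0,H]$. There are a feature map, rewards, initial states and a behavior policy with the following properties.*

*(i) For every offline parameter, $\tau/3\le\tau_\star\le\tau$, while every design has $\tau(V)\le\tau/(d-1)$.*

*(ii) For all $K,M,b\ge1$ and $\Delta\ge0$, every $b$-bit learner has*

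$$\mathsf{Regret}(K)=\Omega\Big(\min\Big\{HK,\ dH\sqrt K,\ H^2K\Big(\sqrt d\,\Delta+d\sqrt{\frac{\max\{1,d/b\}}{\tau M}}\Big)\Big\}\Big)$$

*for some parameters with shift at most $\Delta$. The bound with $b=\infty$ holds for all learners.*

Taking $b=\infty$ shows that Theorem 2 is tight up to logarithms for coverage of order at most $H$. For the separation, take $\Delta=0$ and a per-episode regret target $\varepsilon$ below a small constant times $\min\{H,dH/\sqrt K\}$. Algorithm 2 needs $\tilde O(H^4d^2/(\tau\varepsilon^2))$ offline trajectories. Every $b$-bit learner needs $\Omega(H^4d^3/(b\tau\varepsilon^2))$.

### 5.2. The Cost of Domination

The radius in Theorem 1 multiplies $d$ by $\log(1/\delta)$. For a single predictable design, these terms add (Abbasi-Yadkori et al. 2011). The product is unavoidable.

**Proposition 1.** *Let $d\ge2$, $\Phi_t=I_d$ and $1\le n<\log_2(1/\delta)$, so that $\Theta$ is the simplex. Suppose a deterministic rule maps $n$ observations to $(\widehat\theta,G)$, with $G\succeq\frac12\Sigma_n(V)$ for every design. If $\mathbb P_\theta(\|\widehat\theta-\theta\|_G\le\beta)\ge1-\delta$ for all $\theta\in\Theta$, then $\beta^2\ge n(d-1)/32$.*

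With the largest admissible $n$, this gives $\beta^2=\Omega(d\log(1/\delta))$. When $\log(1/\delta)\le d$, Theorem 1 matches it up to the factor $\log(1+ndB)$.

## 6. Conclusions

No design of auxiliary value functions is best in every direction, but one recursive regression dominates them all. It costs a logarithmic factor in the radius and can save a factor of nearly $d$ in offline data.

Two limitations remain. Program (1) has one variable per next state, whereas value-targeted regression only needs an oracle for $\Phi V$. We also assume that the convex programs are solved exactly, and we have not optimized constants or run experiments. Whether domination is possible with only an integration oracle is open.

## References

- Abbasi-Yadkori Y, Pál D, Szepesvári C (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Ayoub A, Jia Z, Szepesvári C, Wang M, Yang L (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
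- Barnes L, Han Y, Özgür A (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Chandak K, Tkachuk V, Tan X, Szepesvári C (2026). Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.
- Cheung WC, Lyu L (2024). Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*.
- Cohen M, Peng R (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Dani V, Hayes T, Kakade S (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Faury L, Abeille M, Jun KS, Calauzènes C (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- Han Y, Özgür A, Weissman T (2018). Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*.
- Jézéquel R, Ostrovskii D, Gaillard P (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.
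- Jia Z, Yang L, Szepesvári C, Wang M (2020). Model-based reinforcement learning with value-targeted regression. *L4DC*.
- Lewis D (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*.
- Li LF, Zhao P, Zhou ZH (2024). Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. *AISTATS*.
- Li M, Tsuchiya T (2026). Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.
- Titterington DM (1984). Recursive parameter estimation using incomplete data. *JRSS B*.
- Uehara M, Sun W (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Wang Z, Zhou D, Lui J, Sun W (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Wu Z, Zheng R, Zuo J, Xu Z, Kong F (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
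- Zhang Z, Sinclair SR (2026). Offline–online reinforcement learning for linear mixture MDPs. arXiv:2604.11994.
- Zhao H, He J, Zhou D, Zhang T, Gu Q (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*.
- Zhou D, Gu Q (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou D, Gu Q, Szepesvári C (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## Appendix A. Proofs

### A.1. Proofs in Section 4.1

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $Z_t=\|\theta_t-\theta^\circ\|_{G_t}^2$, so that $Z_0\le4$. Define

$$\psi_t(s)=\frac{\phi_t(s)}{\nu_t(s)},\qquad\ell_t(s)=\|\psi_t(s)\|^2_{G_t^{-1}},\qquad\chi_t=\|\theta_{t-1}-\theta^\circ\|_{J_t}^2=\sum_s\frac{(q_t(s)-p_t(s))^2}{\nu_t(s)}.$$

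Then $c_t=\nu_t(\ell_t)$ and $J_t\preceq c_tG_t$. Call step $t$ *saturated* if $|\mu_t|=1$ and *regular* otherwise. Set

$$\bar\chi_t=\chi_t\mathbf 1\{t\text{ is regular}\},\qquad\epsilon_t=\bar\chi_t+2|\mu_t| .$$

These quantities, and $G_t$, are $\mathcal F_{t-1}$-measurable. For any function with $0\le f\le F$, the inequality $q_t\le\nu_t$ and Cauchy–Schwarz give

$$q_t(f)\le\nu_t(f),\qquad|p_t(f)-q_t(f)|\le\sqrt{\chi_t\,F\,\nu_t(f)}. \tag{4}$$

We first extract what optimality in (1) provides.

**Lemma 1.** *At every step, $|\mu_t|\le4c_t$. At regular steps, $\ell_t\le\frac14$ and $c_t\le\frac12$. At saturated steps, $\ell_t\le c_t$. Moreover, $\sum_tc_t\le\gamma$.*

*Proof.* By Lemma 4, the objective of (1) is differentiable at $\mu_t$. Its derivative in $\mu(s)$ is $\frac14-\ell_t(s)$. The Karush–Kuhn–Tucker conditions give a number $L_t\ge\frac14$, equal to $\frac14$ at regular steps, such that $\ell_t\le L_t$ with equality on the support of $\mu_t$. Hence

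$$L_t|\mu_t|=\mu_t(\ell_t)\le c_t\le L_t|\nu_t|\le2L_t .$$

This proves the first three claims. Since $c_t\le d$, it also shows that $\ell_t\le d$ at every step.

Let $T_t=\operatorname{tr}G_t$. We have $\|\psi_t(s)\|_2^2\le T_t\ell_t(s)\le dT_t$ and $\sum_s\|\phi_t(s)\|_2\le d$. Therefore

$$T_t-T_{t-1}=\sum_s\|\phi_t(s)\|_2\|\psi_t(s)\|_2\le d^{3/2}\sqrt{T_t}.$$

It follows that $\sqrt{T_t}\le\sqrt{T_{t-1}}+d^{3/2}$, and so $T_t\le dB^{-2}(1+ndB)^2$.

Applying $x\le-\log(1-x)$ to the eigenvalues of $G_t^{-1/2}J_tG_t^{-1/2}$ gives $c_t\le\log\det G_t-\log\det G_{t-1}$. Summing and using $\det G_t\le(T_t/d)^d$ yields $\sum_tc_t\le\gamma$. ∎

Next we split the change in $Z_t$ into a decrease and a noise term. Let

$$v_t=G_t^{-1}G_{t-1}(\theta_{t-1}-\theta^\circ),\qquad\xi_t=\psi_t(z_t)-p_t(\psi_t),\qquad D_t=2\langle v_t,\xi_t\rangle+\|\xi_t\|^2_{G_t^{-1}}.$$

**Lemma 2.** *We have $\|v_t\|_{J_t}^2\le\chi_t$, $\ \|v_t\|^2_{G_t}\le Z_{t-1}-\frac12\bar\chi_t$, and $Z_t\le Z_{t-1}-\frac12\bar\chi_t+D_t$.*

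*Proof.* Put $A=G_t^{-1/2}J_tG_t^{-1/2}$ and $y=G_t^{1/2}(\theta_{t-1}-\theta^\circ)$. Then $0\preceq A\preceq I$, and $A\preceq\frac12I$ at regular steps by Lemma 1. Also

$$G_t^{1/2}v_t=(I-A)y,\qquad Z_{t-1}=y^\top(I-A)y,\qquad\chi_t=y^\top Ay .$$

The first two claims follow from $\|v_t\|^2_{J_t}=y^\top A(I-A)^2y$ and $\|v_t\|_{G_t}^2=Z_{t-1}-y^\top A(I-A)y$.

The unconstrained minimizer of (2) is $\theta'=G_t^{-1}(G_{t-1}\theta_{t-1}+\psi_t(z_t))$. Since $p_t(\psi_t)=J_t\theta^\circ$, we have $\theta'-\theta^\circ=v_t+G_t^{-1}\xi_t$. The point $\theta_t$ is the $G_t$-projection of $\theta'$ onto the convex set $\Theta$, which contains $\theta^\circ$. Thus $Z_t\le\|\theta'-\theta^\circ\|_{G_t}^2=\|v_t\|_{G_t}^2+D_t$. ∎

The weights are based on $q_t$, while the data follow $p_t$. The key step shows that the decrease in Lemma 2 pays for this mismatch.

**Lemma 3.** *We have $\mathbb E_tD_t\le\frac54c_t+\frac14\bar\chi_t$. If $Z_{t-1}\le\beta^2$ and $0<\eta\le\frac1{40\beta}$, then*

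$$\log\mathbb E_te^{\eta D_t}\le\tfrac38\eta\bar\chi_t+\eta(4+2\eta\beta^2)c_t .$$

*Proof.* Since $\xi_t$ is centered, $\mathbb E_tD_t=\mathbb E_t\|\xi_t\|^2_{G_t^{-1}}\le p_t(\ell_t)$. At saturated steps this is at most $c_t$. At regular steps, (4) gives

$$p_t(\ell_t)\le c_t+\tfrac12\sqrt{\chi_tc_t}\le\tfrac54c_t+\tfrac14\chi_t .$$

For the second claim, let $f(s)=\langle v_t,\psi_t(s)\rangle$, so that $\langle v_t,\xi_t\rangle=f(z_t)-p_t(f)$. Lemma 2 gives $f^2\le\beta^2\ell_t$ and $\nu_t(f^2)\le\chi_t$.

At a saturated step, $|f|\le\beta\sqrt{c_t}$ and $\|\xi_t\|^2_{G_t^{-1}}\le4c_t$. Hoeffding's lemma gives $\log\mathbb E_te^{\eta D_t}\le2\eta^2\beta^2c_t+4\eta c_t$.

At a regular step, $f^2\le\beta^2/4$ and $\|\xi_t\|_{G_t^{-1}}\le1$. Hence $|\eta D_t|\le\eta(2\beta+1)\le1$. Applying (4) to $f^2$ gives $p_t(f^2)\le(1+\beta/2)\chi_t$. As $\beta\ge41$,

$$\mathbb E_tD_t^2\le8p_t(f^2)+2p_t(\ell_t)\le5\beta\chi_t+\tfrac52c_t .$$

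Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\log\mathbb E_te^{\eta D_t}\le\eta\,\mathbb E_tD_t+\eta^2\,\mathbb E_tD_t^2\le\eta\big(\tfrac38\chi_t+2c_t\big).\qquad∎$$

*Proof of Theorem 1.* Part (iv) is in Lemma 1. Part (ii) follows from (3) and $|\nu_t|\le2$.

For (iii), put $g=f-p_t(f)$. Then $|g|\le1$, and $\langle u,\Phi_tf\rangle=\langle u,\Phi_tg\rangle$ because $u\in\mathcal U$. By (3), it suffices to show $\nu_t(g^2)\le2p_t(g^2)+\epsilon_t$. At saturated steps, $\nu_t(g^2)\le2=\epsilon_t$. At regular steps, (4) gives

$$\nu_t(g^2)\le p_t(g^2)+\sqrt{\chi_t\nu_t(g^2)}+|\mu_t|\le p_t(g^2)+\tfrac12\chi_t+\tfrac12\nu_t(g^2)+|\mu_t| ,$$

and rearranging proves the claim.

Lemmas 2 and 3 give $\mathbb E_tZ_t\le Z_{t-1}-\frac14\bar\chi_t+\frac54c_t$. Summing yields $\mathbb E\sum_t\bar\chi_t\le16+5\gamma$. Lemma 1 gives $2\sum_t|\mu_t|\le8\gamma$, so $\mathbb E\sum_t\epsilon_t\le16+13\gamma$.

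For (i), let $Y_t=Z_t+\frac18\sum_{i\le t}\bar\chi_i$. Let $\zeta$ be the first step with $Y_t>\beta^2$, or the last step if there is none. Choose $1/\eta=\beta(40+\sqrt{2\gamma/\iota})$. By Lemmas 2 and 3,

$$\exp\Big(\eta(Y_{t\wedge\zeta}-Y_0)-\eta(4+2\eta\beta^2)\sum_{i\le t\wedge\zeta}c_i\Big)$$

is a supermartingale starting at one. By Markov's inequality, with probability at least $1-\delta$,

$$Y_\zeta\le4+4\gamma+2\eta\beta^2\gamma+\frac\iota\eta\le4+4\gamma+\beta\big(40\iota+3\sqrt{\gamma\iota}\big)\le\beta^2 .$$

The last step uses $\beta(\iota+\sqrt{\gamma\iota})\ge4+4\gamma$. On this event $Y_t\le\beta^2$ for all $t$. Hence $\theta^\circ\in\mathcal C_t$ for all $t$, and $\sum_t\epsilon_t\le8\beta^2+8\gamma\le9\beta^2$. ∎

### A.2. Proof in Section 4.2

*Proof of Corollary 1.* For $\theta\in\mathcal C_t$ we have $\|\theta-\theta^\circ\|^2_{G_t}\le4\beta^2$. Theorem 1(ii) then gives the first bound.

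For the second, fix a step $i\le t$ and a state $s$. Let $p,p',q,\mu,\nu$ denote the values at $s$ of $p_i,\Phi_i^\top\theta,q_i,\mu_i,\nu_i$. We bound $(\sqrt p-\sqrt{p'})^2$ in three cases.

- If $p+p'\ge\nu/4$, it is at most $(p-p')^2/(p+p')\le4(p-p')^2/\nu$.
- If $p+p'<\nu/4$ and $\mu\ge\nu/2$, it is at most $\nu/4\le\mu/2$.
- If $p+p'<\nu/4$ and $\mu<\nu/2$, then $q-p\ge\nu/4$, so it is at most $\nu/4\le4(q-p)^2/\nu$.

Summing over $s$ gives $\mathsf H^2(\Phi_i^\top\theta,p_i)\le4\|\theta-\theta^\circ\|^2_{J_i}+4\epsilon_i$ at regular steps. This also holds at saturated steps, where $\mathsf H^2\le2=\epsilon_i$. The sum over $i$ is at most $16\beta^2+36\beta^2$.

For the third bound, a regular step has $G_{t-1}\succeq\frac12G_t$. Hence

$$\Big(\sum_s\|\phi_t(s)\|_{G_{t-1}^{-1}}\Big)^2\le2\,\nu_t\big(\sqrt{\ell_t}\big)^2\le2|\nu_t|\,c_t\le4c_t .$$

A saturated step has $1\le4c_t$. Every summand is therefore at most $4\beta^2c_t$, and Theorem 1(iv) finishes the proof. ∎

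### A.3. Proof in Section 4.3

*Proof of Theorem 2.* The bound $HK$ is trivial. The final assertion follows from $\min\{K,d^2\}\le d\sqrt K$ and $\mathsf V_K\le H^2K$.

The event $\mathcal E_k=\{\theta^*\in\mathcal B\cap\mathcal C_{(k-1)H}\}$ is determined before episode $k$ and has probability at least $1-2\delta$. Planning uses only valid kernels, so $0\le\widehat V_{k,h}\le H$. On $\mathcal E_k$, the parameter $\theta^*$ is feasible, and backward induction gives $\widehat V_{k,h}\ge V^*_h$. Thus $W_{k,h}=\widehat V_{k,h}-V_h^{\pi_k}$ takes values in $[0,H]$, and $W_{k,1}(s_1)$ bounds the regret of the episode.

For $t=(k-1)H+h$, let $\tilde\theta_t$ attain the maximum in $\widehat Q_{k,h}(s_{k,h},a_{k,h})$, and put

$$\rho_t=\langle\tilde\theta_t-\theta^*,\Phi_t\widehat V_{k,h+1}\rangle,\qquad w_{k,h}=W_{k,h}(s_{k,h}).$$

Then $\rho_t\ge0$ on $\mathcal E_k$, and the Bellman equations give

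$$w_{k,h}=\rho_t+p_t(W_{k,h+1}),\qquad w_{k,H+1}=0 . \tag{5}$$

**Step 1: The offline term.** Apply Theorem 1(ii) with $V_t=\operatorname{sign}(\Phi_t^\top u)$. The final offline matrix $G^{\rm off}$ then satisfies $\|u\|^2_{G^{\rm off}}\ge\frac12\sigma\|u\|_2^2$ for all $u\in\mathcal U$. So $\mathcal B$ has Euclidean diameter at most $2\Delta+3\beta/\sqrt\sigma$.

Since $\|\Phi_t\widehat V_{k,h+1}\|_2\le H\sqrt d$, on $\mathcal E_k$ each $\rho_t$ is at most $H\sqrt d$ times this diameter. Unrolling (5) on $\mathcal E_k\cap\{\sigma\ge\tau_\star M\}$ gives

$$\mathsf{Regret}(K)\le H^2K\sqrt d\Big(2\Delta+\frac{3\beta}{\sqrt{\tau_\star M}}\Big)+HK\Big(2\delta+\frac1{2KM}\Big).$$

The last term is at most $2H/M$. It is absorbed by the first because $\tau_\star\le dH$.

**Step 2: Truncation within episodes.** Let $I_{k,0}=\mathbf 1\{\mathcal E_k\}$ and

$$I_t=I_{k,h}=I_{k,0}\,\mathbf 1\{G_t\preceq2G_{(k-1)H}\}.$$

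This indicator is $\mathcal F_{t-1}$-measurable and nonincreasing in $h$. If the $c_t$ in episode $k$ sum to at most $\frac12$, then $G_{(k-1)H}\succeq\prod_t(1-c_t)\,G_{kH}\succeq\frac12G_{kH}$. Hence $\sum_k(I_{k,0}-I_{k,H})\le2\gamma$.

For the powers $j=1,2$, summation by parts gives

$$\sum_{h=1}^HI_{k,h}\big(w_{k,h}^j-w_{k,h+1}^j\big)\ge I_{k,0}\,w_{k,1}^j-H^j(I_{k,0}-I_{k,H}). \tag{6}$$

Set $\mathsf R=\mathbb E\sum_tI_t\rho_t$. By (5) and (6) with $j=1$,

$$\mathsf{Regret}(K)\le\mathsf R+2H\gamma+2\delta HK. \tag{7}$$

**Step 3: The online term.** By (5), on $\mathcal E_k$,

$$\operatorname{Var}_{p_t}(W_{k,h+1})\le p_t(W_{k,h+1}^2)-w_{k,h}^2+2H\rho_t .$$

With (6) for $j=2$, this gives $\mathbb E\sum_tI_t\operatorname{Var}_{p_t}(W_{k,h+1})\le2H^2\gamma+2H\mathsf R$. The law of total variance gives $\mathbb E\sum_t\operatorname{Var}_{p_t}(V^{\pi_k}_{h+1})=\mathsf V_K$. Therefore

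$$\mathbb E\sum_tI_t\operatorname{Var}_{p_t}(\widehat V_{k,h+1})\le2\mathsf V_K+4H^2\gamma+4H\mathsf R .$$

When $I_t=1$, we have $\|\tilde\theta_t-\theta^*\|^2_{J_t}\le c_t\|\tilde\theta_t-\theta^*\|_{G_t}^2\le8\beta^2c_t$. Theorem 1(iii) with $f=\widehat V_{k,h+1}/H$ then gives

$$\rho_t^2\le8\beta^2c_t\big(2\operatorname{Var}_{p_t}(\widehat V_{k,h+1})+H^2\epsilon_t\big).$$

By Cauchy–Schwarz over both the steps and the expectation,

$$\mathsf R^2\le8\beta^2\gamma\big(4\mathsf V_K+8H\mathsf R+H^2(16+21\gamma)\big).$$

Solving gives $\mathsf R=O(\beta\sqrt{\gamma\mathsf V_K}+H\beta^2\gamma)$. Since $\beta^2\gamma=\tilde O(d^2)$ and $2\delta HK\le H$, inequality (7) completes the proof. ∎

### A.4. Proofs in Section 5

*Proof of Theorem 3.*

**Step 1: The instance.** Let $m=d-1$ and $\alpha=\sqrt{\tau/H}\le1$. The states are $x$, $g$ and the points of the cube $\{\pm1\}^m$. The actions are $a\in\{\pm1\}^m$. For cube states $z,z'$, the nonzero features are

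$$\phi(g\mid x,a)=\big(\tfrac1H,\tfrac a2\big),\qquad\phi(x\mid x,a)=\big(1-\tfrac1H,-\tfrac a2\big),$$

$$\phi(g\mid g,a)=(1,0),\qquad\phi(z'\mid z,a)=2^{-m}(1,\alpha z').$$

Every row has $\ell_1$ norm at most one. The reward is one at $g$ and zero elsewhere. Online episodes start at $x$. Offline trajectories start in the cube and repeat a fixed action.

All offline feature matrices are equal, and an injective $V_t$ reveals the whole log. So $b=\infty$ covers all learners. Every element of $\Theta$ has first coordinate one, and $\Theta$ contains $(1,\vartheta)$ whenever $\|\vartheta\|_1\le1/H$. Thus $\mathcal U=\{0\}\times\mathbb R^m$.

**Step 2: Coverage.** Let $z$ be uniform on the cube, and let $X=\langle z,u\rangle$ for a unit vector $u\in\mathbb R^m$. Then $\|\Phi_t^\top(0,u)\|_1=\alpha\,\mathbb E|X|$. Since $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, Hölder's inequality gives $\frac13\le(\mathbb E|X|)^2\le1$. Hence $\tau M/3\le\sigma\le\tau M$.

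The last $m$ coordinates of $\Phi_tV_t$ are $\alpha\,\mathbb E[zV_t(z)]$. By Bessel's inequality, their squared norm is at most $\alpha^2$. The corresponding block of $\Sigma_{MH}(V)$ has trace at most $\tau M$, so the smallest eigenvalue is at most $\tau M/m$. This proves (i).

**Step 3: From regret to testing.** Let $\theta^*=(1,\kappa\omega)$, where $\omega$ is uniform on $\{\pm1\}^m$ and

$$0\le\kappa\le\kappa_0:=\min\Big\{\frac1{mH},\frac1{4H\sqrt K}\Big\}.$$

Every action leaves $x$ with probability in $[\frac1{2H},\frac3{2H}]$. The largest such probability, $p^*$, is attained at $a=\omega$. Since $(1-\frac3{2H})^H\ge\frac18$ for $H\ge3$, any policy is at $x$ at each stage with probability at least $\frac18$.

The gap $\Gamma_h=V_h^*(g)-V_h^*(x)$ satisfies $\Gamma_h=1+(1-p^*)\Gamma_{h+1}$ and $\Gamma_{H+1}=0$. Hence $\Gamma_{h+1}\ge(H-h)/8$. Playing $a$ at $x$ at stage $h$ loses $\kappa\operatorname{Ham}(a,\omega)\Gamma_{h+1}$, where $\operatorname{Ham}$ is the Hamming distance. Therefore

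$$V_1^*(x)-V_1^\pi(x)\ge\frac\kappa{64}\sum_{h=1}^H(H-h)\operatorname{Ham}(\pi_h(x),\omega).$$

Let $\mathbb P_\omega$ be the law of the learner's observations and private randomness. Let $\omega^j$ be $\omega$ with coordinate $j$ flipped, and define

$$\overline{\rm KL}=\frac1m\sum_j\mathbb E_\omega\,{\rm KL}(\mathbb P_\omega\|\mathbb P_{\omega^j}).$$

Any guess of $\omega_j$ errs with probability at least $\frac12(1-\mathbb E_\omega{\rm TV}(\mathbb P_\omega,\mathbb P_{\omega^j}))$. Pinsker's and Jensen's inequalities then give

$$\mathbb E\operatorname{Ham}(\pi_{k,h}(x),\omega)\ge\frac m2\Big(1-\sqrt{\overline{\rm KL}/2}\Big).$$

Since $\sum_h(H-h)\ge H^2/3$, whenever $\overline{\rm KL}\le\frac12$ some $\omega$ has

$$\mathsf{Regret}(K)\ge\kappa mH^2K/768 . \tag{8}$$

**Step 4: Information.** We use the chain rule and ${\rm KL}\le\chi^2$. An online step at $x$ compares two Bernoulli laws whose means differ by $\kappa$ and lie in $[\frac1{2H},\frac12]$. It contributes at most $4H\kappa^2$, and steps at $g$ contribute nothing. The online contribution to $\overline{\rm KL}$ is thus at most $4H^2K\kappa^2\le\frac14$.

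First take $\theta^{\rm off,*}=\theta^*$. Given the past, $V_t$ partitions the cube into at most $2^b$ cells. Let cell $y$ have uniform measure $\lambda_y$ and centroid $\bar z_y$. Its probability is $\lambda_y(1+\alpha\kappa\langle\bar z_y,\omega\rangle)\ge\frac23\lambda_y$. The conditional divergences at this step, summed over $j$, are at most

$$\sum_j\sum_y\frac{(2\alpha\kappa\lambda_y\bar z_{y,j})^2}{\frac23\lambda_y}=6\alpha^2\kappa^2\sum_y\lambda_y\|\bar z_y\|_2^2\le6\alpha^2\kappa^2\min\{m,2b\}.$$

The last step uses $\|\bar z_y\|_2^2\le m$, Lemma 5, and $\sum_y\lambda_y\log(1/\lambda_y)\le b$.

For every $j$, the chain rule averages over the same law $\mathbb P_\omega$, so the sum over $j$ may be taken inside the expectation. The offline contribution to $\overline{\rm KL}$ is therefore at most $6\tau M\kappa^2\min\{1,2b/m\}$. Hence (8) applies with

$$\kappa=\min\Big\{\kappa_0,\sqrt{\frac{\max\{1,m/(2b)\}}{24\tau M}}\Big\}.$$

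Next take $\theta^{\rm off,*}=(1,0)$ and $\kappa=\min\{\kappa_0,\Delta/\sqrt m\}$. The shift is at most $\Delta$ and the offline contribution is zero, so (8) applies again. The larger of the two bounds proves (ii). ∎

*Proof of Proposition 1.* Let $e_1,\dots,e_d$ be the standard basis, and consider the sample in which every next state is state $1$. It has probability at least $2^{-n}>\delta$ under $e_1$ and under each $(e_1+e_i)/2$. The ellipsoid returned on this sample must therefore contain all these points. So $u_i=e_i-e_1$ satisfies $\|u_i\|_G\le4\beta$ for $i=2,\dots,d$.

Domination of the design $V_t=\operatorname{sign}(u)$ gives $\|u\|_G^2\ge\frac n2\|u\|_1^2$ for every $u$. With independent uniform signs $\omega_i$,

$$16\beta^2(d-1)\ge\sum_{i\ge2}\|u_i\|_G^2=\mathbb E\Big\|\sum_{i\ge2}\omega_iu_i\Big\|_G^2\ge\frac n2(d-1)^2.\qquad∎$$

## Appendix B. Useful Facts

**Lemma 4.** *Program (1) is convex and has a minimizer. Every minimizer has $\nu_t(s)>0$ whenever $\phi_t(s)\ne0$.*

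*Proof.* By the Cauchy–Binet formula, $\det(G_{t-1}+J_t(\nu))$ is a nonnegative combination of products $\prod_{s\in E}\nu(s)^{-1}$ over subsets $E$ of states. Each product is log-convex in $\nu$, and sums of log-convex functions are log-convex. This proves convexity.

The objective is continuous where $q_t+\mu>0$, and it is finite at the uniform $\mu$. It tends to $+\infty$ when any coordinate of $q_t+\mu$ tends to zero, and we assign it that value there. It is thus lower semicontinuous on a compact set, which gives the remaining claims. ∎

The last fact is the standard level-one inequality.

**Lemma 5.** *A nonempty set $E\subseteq\{\pm1\}^m$ with uniform measure $\lambda$ and centroid $\bar z$ satisfies $\|\bar z\|_2^2\le2\log(1/\lambda)$.*

*Proof.* For uniform $z$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give

$$e^{\|\bar z\|_2^2}\le\mathbb E\big[e^{\langle\bar z,z\rangle}\mid z\in E\big]\le\lambda^{-1}e^{\|\bar z\|_2^2/2}.$$

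Taking logarithms proves the claim. ∎
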